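\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RE{\mathbb{R}}
\def\A{\mathbb{A}}
\def\J{\mathbb{I}}
\def\CL{\mathcal{L}}
\def\sP{\mathsf{P}}
\def\sB{\mathsf{B}}
\def\bK{\mathbf{K}}
\def\te{\tilde e}
\def\tp{\tilde p}
\def\eps{\epsilon}
\def\lm{\lambda}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\begin{document}

\title[Finitary and Bayesian inference]{Sharp comparisons between finitary and Bayesian inference without infinite exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finitary statistician observes $n$ terms of an exchangeable vector of length $N$ and makes inferences on its empirical distribution. An ordinary Bayesian with the same prior has $m$ conditionally independent observations. We determine for which $m$ one of them does asymptotically as well as the other, for all priors and all bounded losses. If every value is repeated often enough, the answer is the finite population correction $m\sim nN/(N-n)$. At a fixed sampling fraction, a number of repetitions of order $\log N$ is sufficient and necessary. For arbitrary priors there are two sharp thresholds. At a fixed sampling fraction they are $N\log(N/(N-n))$ and $N\log^2N/(4\log(N/n))$.
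\end{abstract}

\maketitle

\section{Introduction}

For de Finetti \cite{dF}, a statistical hypothesis has a meaning only if some observation could settle it. When the data come from an exchangeable vector $(\xi_1,\dots,\xi_N)$, the parameter which meets this requirement is the empirical distribution
\[
\te_N=\frac1N\sum_{i=1}^N\delta_{\xi_i}.
\]
Its conditional law given $\xi(n):=(\xi_1,\dots,\xi_n)$ is the \emph{finitary posterior}. In practice one prefers models in which the observations are independent given a random probability $\tp$. Bassetti \cite{Bas} asked how much the two ways of reasoning differ. Assuming that the vector is the beginning of an infinite exchangeable sequence, he bounded a Wasserstein distance between the two posteriors. For real observations his bound has order $(N-n)^{-1/2}+n/N$.

This leaves open the cases in which the question matters most. A finitary statistician has no reason to believe that the vector can be extended. The sample may be a substantial part of the population. Finally, a weak metric controls only those decision problems whose loss is weakly continuous.

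Here these three restrictions are removed. The law $\pi$ of $\te_N$ is arbitrary, so a de Finetti measure need not exist. As in \cite{DF}, we give the ordinary Bayesian $\pi$ itself as a prior for $\tp$. We also allow him a different number $m$ of observations. Let $r_F(n)$ and $r_B(m)$ be the Bayes risks of the two statisticians for a loss with values in $[0,1]$. We look for the values of $m$ for which one risk is asymptotically at most the other, \emph{uniformly over priors and losses}.

The first answer concerns populations whose values are repeated. Put
\begin{equation}\label{not}
f=\frac nN,\qquad v=f(1-f),\qquad V=Nv,\qquad n^*=\frac{nN}{N-n}.
\end{equation}
The number $n^*$ is familiar from the finite population correction for the variance of a sample mean. Theorem \ref{TA} shows that it governs every decision problem. If each value occurs at least $C_\eps v^{-1}\log V$ times, then
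\[
r_B(\lceil(1+\eps)n^*\rceil)-O(1/V)\le r_F(n)\le r_B(\lfloor(1-\eps)n^*\rfloor)+O(1/V).
\]
For fixed $f$ this allows a number of distinct values of order $N/\log N$. Theorem \ref{TB} shows that the required number of repetitions is optimal for $n\ge N^{2/3+\gamma}$. For real observations, a minimax version holds with no assumption on repetitions.

The second answer concerns arbitrary priors. It is classical that $m=n$ will do when $n=o(\sqrt N)$. We show that as soon as $n/\sqrt N\to\infty$, no multiple of the \emph{population} size is enough for the ordinary Bayesian. For $N^{1/2+\gamma}\le n\le(1-\gamma)N$, Theorem \ref{TC} identifies the number of observations that he needs:
\begin{equation}\label{mstar}
m^*=N\max_{z\ge2}\frac{\log(Nf^z)}{\kappa_z},\qquad
\kappa_z=\frac{\log(z/(z-1))}{\log((z+1)/z)}-1,
\end{equation}
where $z$ runs over the integers. His worst excess risk tends to one for $m\le(1-\eps)m^*$ and to zero for $m\ge(1+\eps)m^*$.

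Section \ref{S2} formulates the problem and reduces it to the study of a single count. Section \ref{S3} treats repeated values and real observations. Section \ref{S4} treats arbitrary priors and ends with some examples.

We close with the earlier work nearest to ours. Diaconis and Freedman \cite{DF} and Stam \cite{Stam} bound the distance between $n$ draws with and without replacement; see \cite{GJK} for later developments and \cite{Kal} for weak limit theorems. With $k$ distinct values these bounds are small only if $n=o(N/\sqrt k)$. Our formulation is the comparison of experiments of Blackwell \cite{Bl} and Le Cam \cite{LC64}. In that framework Carter \cite{Car} compares multinomial and normal experiments, for $k$ up to about $\sqrt n$. Ouimet \cite{Oui} treats the hypergeometric experiment, with a bound that is small only if $n=o(\sqrt N)$. For fixed $k$, the role of $n^*$ is what the normal approximation predicts. Among the tools used below, random sample sizes go back to H\'ajek \cite{Haj} and Le Cam \cite{LC74}, and the saddle point argument to Daniels \cite{Dan}. Polynomial interpolation is used for urn problems in \cite{WY}.

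\section{Finitary and ordinary statistical procedures}\label{S2}

Let $X$ be an infinite Polish space and let $1\le n<N$. A \emph{population} is a probability $p=N^{-1}\sum_{i=1}^N\delta_{x_i}$ on $X$. The \emph{multiplicity} of a value $x$ is $N_x=Np\{x\}$, and sums over $x$ run over the values with $N_x>0$. We write $\PP_N$ for the set of all populations, and $\PP_{N,J}$ for those whose nonzero multiplicities are all at least $J$. The laws of $n$ draws without replacement and of $m$ draws with replacement are $H_p^n$ and $p^m$. Only the values drawn are observed, not the indices. The total variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

If $(\xi_1,\dots,\xi_N)$ is exchangeable, then $\xi(n)$ has law $H_p^n$ given $\te_N=p$. The law $\pi$ of $\te_N$ can be any probability on $\PP_N$. In the ordinary model $\tp$ has law $\pi$, and $\zeta(m)=(\zeta_1,\dots,\zeta_m)$ has law $p^m$ given $\tp=p$. For a space of actions $\A$ and a measurable loss $L:\PP_N\times\A\to[0,1]$, set
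\[
r_F(n)=\inf_\delta\E\,L(\te_N,\delta(\xi(n))),\qquad r_B(m)=\inf_\delta\E\,L(\tp,\delta(\zeta(m))),
\]
where $\delta$ runs over randomized rules. We shall study
\[
\Delta_J^+(n,m)=\sup\{r_B(m)-r_F(n)\},\qquad \Delta_J^-(n,m)=\sup\{r_F(n)-r_B(m)\},
\]
the suprema being over all $\A$, all $L$ and all priors carried by $\PP_{N,J}$. Thus $J=1$ imposes no restriction. Limits are taken as $N\to\infty$, and $n$, $m$, $J$ may depend on $N$. The positive constants $c$ and $C$ may change from line to line.

Our upper bounds come from Markov kernels which depend neither on the prior nor on the loss. Hence they also bound Le Cam's deficiencies, and they compare the posteriors themselves.

\begin{lemma}\label{L1}
Let $\bK$ be a Markov kernel from $X^m$ to $X^n$, and put $d=\int\|p^m\bK-H_p^n\|\,\pi(dp)$. Then $r_B(m)\le r_F(n)+d$ for every loss. Moreover, let $\Pi(x,\cdot)$ be the finitary posterior given $\xi(n)=x$, and draw $\xi'$ from $\bK(\zeta(m),\cdot)$. If $\CL_{\tp\mid\zeta(m)}$ denotes the ordinary posterior, then
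\[
\E\big\|\Pi(\xi',\cdot)-\E[\CL_{\tp\mid\zeta(m)}\mid\xi']\big\|\le2d.
\]
The same holds with the two models interchanged.
\end{lemma}

\begin{proof}
The laws of $(\tp,\xi')$ and $(\te_N,\xi(n))$ are within distance $d$. Applying a finitary rule to $\xi'$ gives the first claim. The conditional expectation in the statement is the law of $\tp$ given $\xi'$. So the left side is the distance between the law of $(\tp,\xi')$ and the measure $\Pi(x,dp)P\{\xi'\in dx\}$. Both are within $d$ of the law of $(\te_N,\xi(n))$.
\end{proof}

Given $\lm>0$ and $0<q<1$, let $\sP_j$ be the Poisson law with mean $\lm j$ and $\sB_j$ the binomial law with parameters $(j,q)$. Put
\[
\rho=q/(1-q),\qquad \ell=\log(1/q).
\]
A \emph{Poisson sample} of rate $\lm$ is a family of independent counts $Y_x\sim\sP_{N_x}$. A \emph{Bernoulli sample} of rate $q$ is a family of independent counts $Z_x\sim\sB_{N_x}$. The first is obtained from a $\sP_N$-distributed number of draws with replacement. The second is obtained from a $\sB_N$-distributed number of draws without replacement. A \emph{count kernel} is a Markov kernel $K$ on $\{0,1,\dots\}$ with $K(0,0)=1$.

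\begin{lemma}\label{L2}
Given count kernels $K$ and $K'$, there are Markov kernels $\bK$ and $\bK'$ such that, for all $p\in\PP_N$,
\begin{align*}
\|p^m\bK-H_p^n\|&\le\sum_x\|\sP_{N_x}K-\sB_{N_x}\|+\sP_N((m,\infty))+\sB_N([0,n)),\\
\|H_p^n\bK'-p^m\|&\le\sum_x\|\sB_{N_x}K'-\sP_{N_x}\|+\sB_N((n,\infty))+\sP_N([0,m)).
\end{align*}
\end{lemma}

\begin{proof}
Draw $M\sim\sP_N$ and keep the first $M$ observations. Apply $K$ independently to the count of each value. This requires no knowledge of the unseen values, because $K(0,0)=1$. List the result in random order and keep the first $n$ terms. If either truncation is impossible, return a fixed point of $X^n$. The first bound follows from the subadditivity of total variation over products. The second is proved in the same way.
\end{proof}

All the lower bounds for $\Delta_J^+$ come from one decision problem.

\begin{lemma}\label{L3}
Assume that $V\to\infty$, $\lm N\to\infty$ and $\limsup m/(\lm N)<1$. Put $q=f-vV^{-1/3}$. Let $S$ be a set of integers in $[J,J']$, of diameter $d$. Let $\sigma_j\in[-\frac12,\frac12]$, $j\in S$, satisfy
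\begin{equation}\label{neg}
\sum_{j\in S}\sigma_j\sP_j(y)\le0\qquad(y=0,1,\dots).
\end{equation}
For an integer $z$ put
\[
\eta=\frac1{|S|}\sum_{j\in S}\frac{\sigma_j}{1+\sigma_j}\sB_j(z).
\]
If $N\eta/(J'+\lm d^2)\to+\infty$, then $\Delta_J^+(n,m)\to1$.
\end{lemma}

\begin{proof}
Since $\eta\le1$, there are integers $k$ with $k\eta\to\infty$ and $k(J'+\lm d^2)/N\to0$. Fix distinct values $x_0,\dots,x_k$. Give $x_1,\dots,x_k$ independent multiplicities $j_1,\dots,j_k$, uniform on $S$. Give $x_0$ the remaining $N_0$ units; eventually $N_0\ge N/2\ge J$. An action is a set $F\subset\{1,\dots,k\}$. The loss is zero if
\[
W:=\prod_{i\in F}(1+\sigma_{j_i})\ge e^{k\eta/2},
\]
and one otherwise.

With probability $1-o(1)$ the finitary statistician can extract a Bernoulli sample of rate $q$. The choice $F=\{i:Z_{x_i}=z\}$ gives $\E W^{-1}=(1-\eta)^k$. By Markov's inequality, $r_F(n)\to0$.

With probability $1-o(1)$ a Poisson sample of rate $\lm$ has at least $m$ terms, so we may give such a sample to the ordinary Bayesian. Poisson laws with means $a$ and $b$ are within distance $|\sqrt a-\sqrt b|$, and
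\[
\E\big|\sqrt{\lm N_0}-\sqrt{\lm\E N_0}\big|\le\sqrt{2\lm kd^2/N}\to0.
\]
Thus, at a cost $o(1)$, the count of $x_0$ can be replaced by a variable independent of everything else. The $j_i$ are then independent given the data. By \eqref{neg}, each $1+\sigma_{j_i}$ has conditional mean at most one. Hence $\E W\le1$ for every rule, and $r_B(m)\to1$.
\end{proof}

For $z\ge1$ put $t_z=1/\log(1+1/z)$, and let $t_0=0$. Then $\kappa_z=t_z/t_{z-1}-1$ for $z\ge2$, and
\begin{equation}\label{LR}
\frac{\sP_{z+1}(y)}{\sP_z(y)}=\exp\Big(\frac y{t_z}-\lm\Big)\qquad(z\ge1).
\end{equation}
We shall use the bounds
\begin{equation}\label{tz}
z+\tfrac13\le t_z\le z+\tfrac12\quad(z\ge1),\qquad \frac1z\le\kappa_z\le\frac1{z-1}\quad(z\ge2).
\end{equation}
The first pair follows from $x/(1+x/2)\le\log(1+x)\le x/(1+x/3)$ on $[0,1]$. The second holds because $(1+1/z)^z$ increases and $(1+1/z)^{z+1}$ decreases.

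A value drawn $z$ times without replacement certainly has multiplicity at least $z$. The next lemma measures the cost of imitating this certainty.

\begin{lemma}\label{L4}
Let $z\ge2$, $S=\{z-1,z,z+1\}$ and $\beta=8+8(z+1)(1-q)$. There are weights $\sigma_j\in[-\frac12,\frac12]$ satisfying \eqref{neg} for which
\[
\eta\ge q^ze^{-\lm\kappa_z}/(24\beta^2).
\]
\end{lemma}

\begin{proof}
Put $s=e^{-\lm\kappa_z}/(2\beta^2)$, and take $\sigma_{z-1}=-1/2$, $\sigma_z=s$, $\sigma_{z+1}=-s/\beta$. If $\sP_{z+1}(y)\ge\beta\sP_z(y)$, then \eqref{neg} is clear. Otherwise $y/t_z-\lm<\log\beta$, and
\[
y/t_{z-1}-\lm=(1+\kappa_z)(y/t_z-\lm)+\lm\kappa_z<2\log\beta+\lm\kappa_z.
\]
Then $s\sP_z(y)\le\sP_{z-1}(y)/2$, and \eqref{neg} holds again. Finally, $\sB_{z-1}(z)=0$, $\sB_z(z)=q^z$ and $\sB_{z+1}(z)\le\beta q^z/8$. Therefore $3\eta\ge q^z(s/2-s/4)$.
\end{proof}

\section{Comparison for populations with repeated values}\label{S3}

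\subsection{The finite population correction}
One can formally pass from $\sP_j$ to $\sB_j$, for all $j$ at once, by a substitution in the generating function. The resulting kernel is not positive. However, its formal variance is positive exactly when $\lm>\rho$. The following lemma shows that a positive variance is enough, up to an exponentially small error.

\begin{lemma}\label{L5}
Given $r,M,\eta>0$, there are $\theta_0\in(0,r)$, $c$ and $C$ with the following property. Let $g$ be analytic on $\{|w|<r\}$ and real on the real axis, with
\[
|g|\le M,\qquad g(0)=g'(0)=0,\qquad g''(0)\ge\eta.
\]
For $a\in\RE$, $W\ge0$ and $0<h\le1$, put
\[
u(z)=\frac h{2\pi}\int_{-\theta_0}^{\theta_0}\exp\{i(a-hz)\theta+Wg(i\theta)\}\,d\theta\qquad(z\in\mathbb Z).
\]
Then some probability $\nu$ on $\mathbb Z$ satisfies $|\nu(z)-u(z)|\le Che^{-cW}$ for all $z$.
\end{lemma}

\begin{proof}
Let $s=g''(0)$. By Cauchy's estimates, $s\le C$. For the same reason we can choose $\theta_0\le\min(1,r/4)$ so that $|g''-s|\le s/2$ and $|g'''|\le C$ on the square $|\Re w|,|\Im w|\le\theta_0$. On this square Taylor's formula gives
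\begin{equation}\label{tay}
\Re g(t+i\theta)\le g(t)-s\theta^2/4,\qquad g(t)\le3st^2/4.
\end{equation}
In particular $|u|\le h$, and $u$ is real by symmetry. If $W$ is below a fixed constant, the uniform law on $\lceil1/h\rceil$ points will do. So assume that $W$ is large.

Put $x=(hz-a)/W$. Let $\Gamma_t$ be the polygonal path with vertices $-i\theta_0$, $t-i\theta_0$, $t+i\theta_0$, $i\theta_0$. By Cauchy's theorem,
\[
u(z)=\frac h{2\pi i}\int_{\Gamma_t}e^{W(g(w)-xw)}\,dw.
\]
If $|t|\le\theta_0/2$ and $xt\ge0$, then by \eqref{tay} the horizontal sides contribute $O(he^{-Ws\theta_0^2/16})$. Put $\tau=\theta_0/4$ and $I=\{z:|x|\le s\tau\}$.

If $z\notin I$, take $t=\tau\operatorname{sign}x$. On the vertical side $\Re(g(w)-xw)\le-s\tau^2/4$. Hence $|u(z)|\le Che^{-cW}$.

If $z\in I$, there is a real $t$ with $g'(t)=x$, $|t|\le2\tau$ and $xt\ge0$. The vertical side contributes a positive multiple of the real number
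\[
\int_{-\theta_0}^{\theta_0}\exp\{W(g(t+i\theta)-g(t)-i\theta g'(t))\}\,d\theta.
\]
The integrand differs from $e^{-Wg''(t)\theta^2/2}$ by at most $CW|\theta|^3e^{-Ws\theta^2/4}$. So the integral is at least $cW^{-1/2}-C/W>0$. Hence $u(z)\ge-Che^{-cW}$.

Finally, write $I=\{z_1,\dots,z_2-1\}$. Then
\[
\sum_{z\in I}u(z)=\frac1{2\pi i}\int_{\Gamma_\tau}e^{aw+Wg(w)}\big(e^{-hz_1w}-e^{-hz_2w}\big)\frac h{1-e^{-hw}}\,dw.
\]
The last factor is bounded on $\Gamma_{\pm\tau}$, uniformly in $h$, and has residue one at the origin. The term containing $z_2$ is $O(e^{-cW})$, as in the case $z\notin I$. In the term containing $z_1$, move the path to $\Gamma_{-\tau}$. This gives $1+O(e^{-cW})$. Since $|I|\le CW/h$, we can take $\nu$ proportional to $\max(u,0)\J_I$.
\end{proof}

\begin{lemma}\label{L6}
Let $0<\eta\le1/2$. There are $c$ and $C$, depending only on $\eta$, such that for each $q\in(0,1)$ there are count kernels $K$ and $K'$ with
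\begin{align*}
\|\sP_jK-\sB_j\|&\le Ce^{-cjq(1-q)}\qquad\text{when }\lm=(1+\eta)\rho,\\
\|\sB_jK'-\sP_j\|&\le Ce^{-cjq(1-q)}\qquad\text{when }\lm=(1-\eta)\rho,
\end{align*}
for all $j\ge1$.
\end{lemma}

\begin{proof}
Put $R=jq(1-q)$. It is enough to consider $R\ge1$.

Let first $\lm=(1+\eta)\rho$, and put $h=1$. The function $\varphi(w)=\log(1-q+qe^w)$ has second derivative $q(1-q)e^w/(1-q+qe^w)^2$. Hence
\[
\varphi(w)=qw+q(1-q)\big(w^2/2+O(|w|^3)\big)\qquad(|w|\le1/2),
\]
uniformly in $q$. Put $\mu=q/\lm\le1$, so that $q(1-q)/\lm=(1+\eta)\mu^2$. On a disc of absolute radius we obtain
\[
\log(1+\varphi(w)/\lm)=\mu w+\mu^2g(w),
\]
where $g$ is bounded by an absolute constant, $g(0)=g'(0)=0$ and $g''(0)=\eta$. Let $K(y,\cdot)$ be the probability given by Lemma \ref{L5} for $a=\mu y$ and $W=\mu^2y$. We have
\begin{equation}\label{id1}
\sum_y\sP_j(y)(1+\varphi/\lm)^y=e^{j\varphi},\qquad \sum_y\sP_j(y)e^{-c\mu^2y}\le e^{-c'R}.
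\end{equation}

Let now $\lm=(1-\eta)\rho$, and put $h=1-q$. Define $T(w)=\lm(e^{hw}-1)$ and
\[
\psi=1+\frac{e^T-1}q=e^T\Big(1+h\,\frac{1-e^{-T}}q\Big).
\]
For $|w|\le1$ we have $T=(1-\eta)qw+O(qh|w|^2)$ and $(1-e^{-T})/q=O(|w|)$. Moreover, $\psi'(0)=1-\eta$ and $\psi''(0)=(1-\eta)h+(1-\eta)^2q$. On a disc of absolute radius, therefore,
\[
\log\psi(w)=(1-\eta)w+hg(w),
\]
where $g$ is bounded by an absolute constant, $g(0)=g'(0)=0$ and $g''(0)=\eta(1-\eta)$. Let $K'(z,\cdot)$ be given by Lemma \ref{L5} for $a=(1-\eta)z$ and $W=hz$. We have
\begin{equation}\label{id2}
\sum_z\sB_j(z)\psi^z=e^{jT},\qquad \sum_z\sB_j(z)e^{-chz}\le e^{-c'R}.
\end{equation}

In either case let $U$ have the target law, $\sB_j$ or $\sP_j$. The characteristic function of $hU$ is $e^{j\varphi(i\theta)}$ or $e^{jT(i\theta)}$. Its modulus is at most $e^{-cR\theta^2}$ for $|\theta|\le\pi/h$. So restricting the Fourier inversion formula for $P\{U=k\}$ to $|\theta|\le\theta_0$ causes an error of at most $Che^{-cR}$. By \eqref{id1} or \eqref{id2}, the law produced by the kernel therefore differs from the law of $U$ by at most $Che^{-cR}$ at each point. Bernstein's inequality gives $P\{|U-\E U|>R/h\}\le2e^{-cR}$. Summing over the remaining integers, at most $2R/h+1$ of them, bounds the total variation distance by $Ce^{-cR}$.

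To obtain count kernels, move the mass on negative integers to zero, and replace the row indexed by zero with $\delta_0$. The first change does not increase the distance. The second costs at most $\sP_j(0)$ in the first case and $\sB_j(0)$ in the second, hence at most $e^{-R}$.
\end{proof}

We can now prove the first main result. The notation is that of \eqref{not}.

\begin{theorem}\label{TA}
For every $\eps\in(0,1)$ there are $c$ and $C$, depending only on $\eps$, with the following property. If $1\le n<N$, $m_+\ge(1+\eps)n^*$ and $m_-\le(1-\eps)n^*$, there are Markov kernels $\bK$ and $\bK'$ such that
\[
\|p^{m_+}\bK-H_p^n\|+\|H_p^n\bK'-p^{m_-}\|\le C\sum_xe^{-cvN_x}\qquad\text{for all }p\in\PP_N.
\]
In particular,
\[
\Delta_J^+(n,m_+)+\Delta_J^-(n,m_-)\le C\,\frac NJ\,e^{-cvJ},
\]
which is $O(1/V)$ when $V\ge2$ and $J\ge2(cv)^{-1}\log V$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/5$. For $\bK$ take $q=f+\eta v$ and $\lm=(1+\eta)\rho$. Then
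\[
\lm N\le n^*(1+\eta)/(1-\eta)\le(1+\eps/2)n^*.
\]
For $\bK'$ take $q=f-\eta v$ and $\lm=(1-\eta)\rho$. Then $\lm N\ge(1-\eta)^2n^*\ge(1-\eps/2)n^*$. In both cases $v/2\le q(1-q)\le2v$. Since $n^*\ge V$, Bernstein's inequality bounds each tail probability in Lemma \ref{L2} by $e^{-cV}\le\sum_xe^{-cvN_x}$. Lemma \ref{L6} bounds the other terms. The last claim follows from Lemma \ref{L1}.
\end{proof}

\begin{remark}
No other sample size can replace $n^*$. Let $V\to\infty$, and give equal prior weights to two binary populations with $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+\lceil N/\sqrt{n^*}\rceil$ ones. In both models the best test compares the number of observed ones with a threshold. Let $\Phi$ be the standard normal distribution function. By the central limit theorem (see \cite{Haj}), the error probability tends to $\Phi(-1)$ in the finitary model. In the ordinary model with $m\sim an^*$ it tends to $\Phi(-\sqrt a)$.
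\end{remark}

\subsection{The number of repetitions}
If $p$ has $k$ distinct values, Stam \cite{Stam} bounds the relative entropy of $H_p^n$ with respect to $p^n$ by
\[
\frac{(k-1)n(n-1)}{2(N-1)(N-n+1)}.
\]
By Pinsker's inequality, $\Delta_J^\pm(n,n)\to0$ when $n\le N/2$ and $n^2/N=o(J)$. This condition is weaker than that of Theorem \ref{TA} when $n$ is below about $N^{2/3}$. Each of the two is optimal in its own range, even if the ordinary Bayesian receives any fixed multiple of $n^*$ observations.

\begin{theorem}\label{TB}
Fix $A\ge1$ and $\gamma>0$, and let $m\le An^*$. There is $c_0=c_0(A,\gamma)>0$ such that $\Delta_J^+(n,m)\to1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n\ge N^{2/3+\gamma}$, $N-n\to\infty$ and $J\le c_0v^{-1}\log V$;
\item[(ii)] $J=o(n^2/N)$ and $J\le N^{1-\gamma}/n$.
\end{enumerate}
\end{theorem}

Thus the critical multiplicity has order $n^2/N$ for $\sqrt N\le n\le N^{2/3-\gamma}$, and order $v^{-1}\log V$ for $n\ge N^{2/3+\gamma}$. For $n=N^{2/3+o(1)}$ we obtain only that it is $N^{1/3+o(1)}$.

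\begin{proof}
In both cases $V\to\infty$. We apply Lemma \ref{L3} with $\lm=2Af/(1-f)$. Note that $q\sim f$ and $1-q\sim1-f$. We begin by constructing weights suited to small $f$.

Let $D\ge3$ be odd, and put $h=\lceil J/D\rceil$. Let $S$ consist of the points $j_i=(D+i)h$, $1\le i\le D$. They lie in $[J,J']$, where $J'=2Dh\le2J+2D$. Let $\omega_i$ be the values at zero of the Lagrange polynomials for these nodes. Then
\[
\sum_i|\omega_i|\le\sum_i\frac{(2D)^{D-1}}{(i-1)!\,(D-i)!}\le(4e)^D.
\]
Since $D$ is odd, the remainder formula for interpolation gives, for smooth $F$,
\begin{equation}\label{lag}
\sum_i\omega_iF(j_i)=F(0)+\frac{F^{(D)}(x)}{D!}\prod_ij_i\qquad\text{for some }x\in[0,J'].
\end{equation}
It follows that $\sum_i\omega_ij_i^{y-1}\ge0$ for every integer $y\ge1$. This also holds for $y=0$. Indeed, the interpolating polynomial of $1/x$ is $(1-\prod_i(1-x/j_i))/x$, whose value at zero is $\sum_i1/j_i$. Hence the weights
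\[
\sigma_{j_i}=-s\,\omega_i\,e^{\lm j_i}/j_i,\qquad s=900^{-D}/8,
\]
satisfy \eqref{neg}. Put $\mu=\lm J'$ and suppose that
\begin{equation}\label{cond}
\mu\le D,\qquad 4J'e^{2D}(\mu/D)^{D-1}\le1.
\end{equation}
Since $4e^2<30$, we then have $|\sigma_j|\le30^Ds\le1/2$.

Take $z=2$, so that $\sB_j(2)=\frac12\rho^2j(j-1)(1-q)^j$. Let $F(x)=(1-x)e^{\lm'x}$, where $\lm'=\lm+\log(1-q)\in[0,\lm]$. The absolute value of the remainder in \eqref{lag} is at most
\[
J'e^\mu(\mu+D)\mu^{D-1}/D!\le2J'e^{2D}(\mu/D)^{D-1}\le1/2.
\]
Consequently,
\[
\sum_j\sigma_j\sB_j(2)=\frac{s\rho^2}2\sum_i\omega_iF(j_i)\ge\frac{s\rho^2}4,\qquad
\sum_j\sigma_j^2\sB_j(2)\le\frac{s^2\rho^2}2\,900^D=\frac{s\rho^2}{16}.
\]
Using $\sigma/(1+\sigma)\ge\sigma-2\sigma^2$, we get $\eta\ge s\rho^2/(8D)\ge q^2e^{-9D}$. So Lemma \ref{L3} applies whenever \eqref{cond} holds and
\begin{equation}\label{cond2}
\frac{Nq^2e^{-9D}}{J'(1+\mu)}\to\infty.
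\end{equation}

In case (ii) fix an odd $D\ge3$ with $\gamma(D-1)>1$. Then $J'=O(J)$ and $\mu=O(N^{-\gamma})$. Both \eqref{cond} and \eqref{cond2} follow.

In case (i) let $f_0\le1/2$ be a constant. By passing to subsequences, we may treat $f<f_0$ and $f\ge f_0$ separately. If $f<f_0$, take $D\sim(\gamma/9)\log N$. Then $J'=O(f^{-1}\log N)$ and $\mu\le16Ac_0\log N+8Af_0D$. Choose $f_0$ and $c_0$ so small that $\mu/D\le e^{-3-9/\gamma}$. Then \eqref{cond} holds for large $N$. The ratio in \eqref{cond2} is at least $f^3N^{1-\gamma-o(1)}\ge N^{2\gamma-o(1)}$.

If $f\ge f_0$, we may assume that $J=\lfloor c_0v^{-1}\log V\rfloor$, because $\Delta_J^+$ decreases in $J$. Use Lemma \ref{L4} with $z=J+1$. Here $\lm\le2A/v$, so $\lm\kappa_z\le\lm/J\to0$, and $\beta=O(\log V)$. If $c_0<f_0^2/2$, then eventually $q^z\ge e^{-z(1-q)/q}\ge V^{-1/2}$. The ratio in Lemma \ref{L3} is thus at least $cV^{1/2}/\log^3V$, which diverges.
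\end{proof}

\subsection{The case of real observations}
On the line, repetitions can be created by rounding. Let $X$ be an interval and let $d_K$ be the Kolmogorov distance. Denote by $\bar r_F(n)$ and $\bar r_B(m)$ the minimax risks over the whole of $\PP_N$, and put
\[
\omega(t)=\sup\{|L(p,a)-L(p',a)|:\ a\in\A,\ d_K(p,p')\le t\}.
\]

\begin{proposition}\label{PR}
Let $\eps$ and $m_\pm$ be as in Theorem \ref{TA}. There is $C=C(\eps)$ such that, for every loss with values in $[0,1]$,
\[
\max\{\bar r_B(m_+)-\bar r_F(n),\ \bar r_F(n)-\bar r_B(m_-)\}\le\omega\Big(\frac{C\log N}V\Big)+\frac CN.
\]
\end{proposition}

\begin{proof}
Put $n_0=\lceil\eps V/20\rceil$ and $b=\lceil C_1\log N\rceil$, where $C_1\ge12$ is a large constant. If $n_0<b$, the claim holds for large $C$, since any two minimax risks differ by at most $\omega(1)$. So assume that $b\le n_0$, which gives $n_0\le\eps V/10$.

In either model, set aside the first $n_0$ observations. Let $T(I)$ be the number of them in an interval $I$. Chernoff's bounds also hold without replacement \cite{Hoe}, and intervals cut out at most $N^2$ nonempty sets of units. Hence, with probability at least $1-2/N$,
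\[
T(I)\le2n_0p(I)+6\log N,\qquad n_0p(I)\le2T(I)+6\log N\qquad\text{for all }I.
\]
We work on this event. Put $u_0=-\infty$. Let $u_i$ be the smallest point with $T((u_{i-1},u_i])\ge b$, as long as there is one, and let $u_k$ be the last such point. Round $(u_{i-1},u_i]$ to $u_i$, and $(u_k,\infty)$ to $u_k$. Call $p'$ the rounded population.

The open intervals determined by the $u_i$ have $T<b$, so $d_K(p,p')\le3b/n_0$. Each interval $I$ which is rounded to a single point has $T(I)\ge b$. It therefore contains at least $NT(I)/(4n_0)$ units, and at least $b/v$ of these were not set aside.

The ordinary Bayesian rounds his other observations. These are at least $(1+\eps/2)n^*$ independent draws from $p'$. Theorem \ref{TA} turns them into a sample whose law is within $CNe^{-cb}\le C/N$ of $H_{p'}^n$.

The finitary statistician rounds his other observations and applies Theorem \ref{TA} with $(N-n_0,n-n_0,\eps/2)$ in place of $(N,n,\eps)$. The new values of $n^*$ and $v$ are at least $(1-\eps/5)n^*$ and $v/2$. Up to an error $C/N$, he obtains $m_-$ independent draws from the rounded remaining units. He replaces each of them, independently with probability $n_0/N$, by a rounded observation chosen at random among those set aside. The result is within $C/N$ of $(p')^{m_-}$.

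Each statistician now applies a nearly minimax rule of the other model. Replacing $p'$ by $p$ changes the loss by at most $\omega(3b/n_0)$.
\end{proof}

\section{Comparing procedures for arbitrary populations}\label{S4}

We now allow every multiplicity. By Lemma \ref{L2}, it suffices to find a count kernel whose error is $o(1/N)$ uniformly in $j$. Large and small multiplicities require different constructions.

\subsection{Large multiplicities}

\begin{lemma}\label{L7}
Let $0<\gamma<1$, $q\le1-\gamma$ and $\lm\ge4/\gamma$. There is a count kernel with
\[
\|\sP_jK-\sB_j\|\le Ce^{-cj\min(\lm,\ell)}\qquad(j\ge1),
\]
where $c$ and $C$ depend only on $\gamma$.
\end{lemma}

\begin{proof}
Let $q_0$ be a small absolute constant. If $q>q_0$, thin the count to the rate $3\rho/2$ and apply Lemma \ref{L6}.

Let $q\le q_0$, and put $\lm'=\lm+\log(1-q)\ge2$. The function
\[
G(t)=\lm'\log\Big(1+\frac{\log(1+t)}{\lm'}\Big)=\sum_{i\ge1}g_it^i
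\]
is analytic and bounded by $2$ on $|t|\le1/2$. Thus $g_1=1$, and $|ig_i|\le i2^{i+1}\le16^{i-1}$ for $i\ge2$. For a count $y$, put $H=y/\lm'$ and write $e^{HG(t)}=\sum_zc_zt^z$. Define a signed kernel by $K_0(y,z)=(\lm'/\lm)^yc_z\rho^z$. Then
\[
\sum_zK_0(y,z)s^z=\big(1+\lm^{-1}\log(1-q+qs)\big)^y\qquad(|s|\le1).
\]
It follows that the rows of $K_0$ sum to one, that $K_0(0,\cdot)=\delta_0$, and that $\sP_jK_0=\sB_j$.

We claim that $c_z\ge48c_{z-1}>0$ for $1\le z\le H/96$. Differentiation gives $zc_z=H\sum_{i=1}^zig_ic_{z-i}$, and $c_0=1$. If the claim holds for the indices below $z$, then
\[
zc_z\ge Hc_{z-1}\Big(1-\sum_{i\ge1}3^{-i}\Big)=Hc_{z-1}/2,
\]
which proves it for $z$. Cauchy's estimate gives $|c_z|\le2^ze^{2H}$. So, if $q_0$ is small enough, the negative part of $K_0(y,\cdot)$ has mass at most
\[
e^{2H}\sum_{z>H/96}(2\rho)^z\le2q^{H/200}\le2q^{y/(200\lm)}.
\]
Let $K(y,\cdot)$ be the normalized positive part of $K_0(y,\cdot)$. Then
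\[
\|\sP_jK-\sB_j\|\le2\sum_y\sP_j(y)q^{y/(200\lm)}=2\exp\{-\lm j(1-e^{-\ell/(200\lm)})\}.\qedhere
\]
\end{proof}

\subsection{Small multiplicities}
In this subsection $\gamma,\eps\in(0,1)$ and $A\ge1$ are fixed, constants may depend on them, and $N$ is large. We assume that $N^{-1/2+\gamma}\le q\le1-\gamma$, and put
\[
\Lambda=\log N,\qquad \lm^*=\lm^*(q)=\max_{z\ge2}\frac{\Lambda-z\ell}{\kappa_z},\qquad \lm=(1+\eps)\lm^*,\qquad k=\lceil A\Lambda/\ell\rceil.
\]
By \eqref{tz},
\begin{equation}\label{size}
c\Lambda^2/\ell\le\lm^*\le\Lambda^2/(4\ell),\qquad k=O(\Lambda),\qquad \lm^*/k\ge c\Lambda.
\end{equation}
For the lower bound on $\lm^*$, take $z=2$ if $\Lambda\le8\ell$, and $z=\lfloor\Lambda/(2\ell)\rfloor$ otherwise.

By \eqref{LR}, the most likely multiplicity is $z$ when the count lies between $\lm t_{z-1}$ and $\lm t_z$. The output $z$ must have probability $q^z$ under $\sP_z$, but probability $o(1/N)$ under $\sP_{z-1}$. Within this interval we shall therefore produce it only from the upper part.

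\begin{lemma}\label{L8}
There are a constant $\delta>0$ and numbers $s_z\in(t_{z-1},t_z-\delta)$ such that the intervals $D_z=(\lm s_z,\lm(t_z-\delta)]$ satisfy
\begin{align}
\sP_z(D_z)&\ge q^{3z/4}&&(1\le z\le k),\label{D1}\\
z\ell+\lm(s_z/t_{z-1}-1)&\ge(1+c)\Lambda&&(2\le z\le k).\label{D2}
\end{align}
\end{lemma}

\begin{proof}
Put $w=\sqrt{\lm/\ell}$ and $h_z=\min(t_z-z,\,z/w)$. We first show that, for $2\le z\le k$,
\[
E_z:=z\ell+\lm\Big(\frac{z+h_z}{t_{z-1}}-1\Big)\ge(1+c)\Lambda.
\]
If $h_z=t_z-z$, then $E_z=z\ell+\lm\kappa_z\ge\Lambda+\eps\lm^*/k$, and \eqref{size} applies. Otherwise $h_z=z/w<1/2$, so $w>4$. Since $t_{z-1}\le z-1/2$,
\[
E_z\ge z\ell+\frac\lm{2z}+\frac\lm w\ge(1+\sqrt2)w\ell.
\]
On the other hand, let $u=\lceil w\rceil$ and use the definition of $\lm^*$ at the index $u+1$. This gives
\[
\Lambda\le\frac\lm u+(u+1)\ell=\ell\Big(2w+\frac{(u-w)^2}u+1\Big)\le\ell\Big(2w+\frac54\Big)\le2.32\,w\ell.
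\]
Thus $E_z\ge1.04\Lambda$ in this case.

Now put $s_z=z+h_z-2\delta$, with $\delta\le1/10$. Since $z+h_z-t_{z-1}\ge1/2$, the left side of \eqref{D2} is at least $(1-4\delta)E_z$. So \eqref{D2} holds if $\delta$ is small.

If $h_z\le3\delta/2$, then $D_z$ contains $(\lm(z-\delta/2),\lm(z+1/5)]$. Since $\lm/k\to\infty$, Chebyshev's inequality gives $\sP_z(D_z)=1-o(1)$, and \eqref{D1} follows. If $h_z>3\delta/2$, then $z\ell\ge\delta^2\lm/z\ge c\Lambda$. The integer $y=\lfloor\lm(z+h_z-\delta)\rfloor$ lies in $D_z$, and $0\le y-\lm z\le\lm h_z$. By Stirling's formula,
\[
\sP_z(y)\ge\frac1{e\sqrt y}\exp\Big\{-\frac{(y-\lm z)^2}{2\lm z}\Big\}\ge\frac{q^{z/2}}{e\sqrt y}.
\]
This proves \eqref{D1}, because $y=O(\Lambda^3)$ and $q^{-z/4}\ge N^c$.
\end{proof}

\begin{lemma}\label{L9}
There is a count kernel with $\|\sP_jK-\sB_j\|\le N^{-1-c}$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
Let $D_0=\{0\}$. Partition the positive counts into the sets $A_i=(\lm t_{i-1},\lm t_i]$, $1\le i<k$, and $A_k=(\lm t_{k-1},\infty)$. Then $D_i\subset A_i$. For some $\theta=N^{-c}$ we have
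\begin{equation}\label{dec}
\sP_j(A_i)\le\theta^{|i-j|}\quad(0\le j\le k),\qquad \sP_j(D_z)\le\theta^{j-z}\sP_z(D_z)\quad(0\le z\le j\le k).
\end{equation}
Indeed, for $j\ge1$ the set $A_i$ is at distance at least $\lm|i-j|/3$ from $\lm j$. Bernstein's inequality bounds its probability by $2\exp\{-\lm(i-j)^2/(24k)\}$. For the second bound, \eqref{LR} gives $\sP_{i+1}/\sP_i\le e^{-\lm\delta/t_z}$ on $D_z$ whenever $i\ge z\ge1$, while $\sP_j(D_0)=e^{-\lm j}$. Note also that $\sP_i(A_i)=1-o(1)$.

Put $\bar b=(1+(1-\gamma)^{1/4})/2<1$. For $b=(b_1,\dots,b_k)\in[0,\bar b]^k$ define
\[
\alpha_i=\J_{A_i}-b_i\J_{D_i},
\]
and write $\sP_j(\alpha_i)$ for the mean of $\alpha_i$ under $\sP_j$. Then $\sP_i(\alpha_i)\ge c$. For each $z\in\{0,\dots,k\}$ consider the linear system
\begin{equation}\label{sys}
\frac{\sP_j(D_z)}{\sP_z(D_z)}\,x_{z,z}+\sum_{i=z+1}^k\frac{\sP_j(\alpha_i)}{\sP_i(\alpha_i)}\,x_{i,z}=\sB_j(z)\qquad(z\le j\le k).
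\end{equation}
Its matrix has unit diagonal. By \eqref{dec}, its $(j,i)$ entry is at most $C\theta^{|i-j|}$. Moreover,
\[
\frac{\sB_{j+1}(z)}{\sB_j(z)}=\frac{(1-q)(j+1)}{j+1-z}\in[\gamma,k]\qquad(z\le j<k).
\]
Divide the $j$th equation by $\sB_j(z)$, and take $x_{i,z}/\sB_i(z)$ as unknowns. The off-diagonal entries of each row then sum to at most $C\sum_{d\ge1}(k\theta/\gamma)^d=o(1)$. So the system has a unique solution, which is continuous in $b$, and
\[
x_{i,z}=(1+o(1))\sB_i(z)>0
\]
uniformly in $i$, $z$ and $b$. The equation with $j=z=0$ gives $x_{0,0}=1$.

By \eqref{D1}, $x_{z,z}/\sP_z(D_z)\le(1+o(1))q^{z/4}\le\bar b$ for $z\ge1$. Brouwer's fixed point theorem therefore gives $b$ such that $b_z=x_{z,z}/\sP_z(D_z)$ for $1\le z\le k$. Fix this $b$, put $b_0=1$, and define
\[
K_0(y,z)=b_z\J_{D_z}(y)+\sum_{i=z+1}^k\frac{x_{i,z}}{\sP_i(\alpha_i)}\,\alpha_i(y)\qquad(0\le z\le k),
\]
with $K_0(y,z)=0$ for $z>k$. This kernel is nonnegative and $K_0(0,\cdot)=\delta_0$. By \eqref{sys},
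\[
\sP_jK_0(z)=\sB_j(z)\qquad(z\le j\le k).
\]

Next let $1\le j<z\le k$. The function $K_0(\cdot,z)$ vanishes unless $y>\lm s_z$. For such $y$, \eqref{LR} gives
\[
\sP_j(y)\le\sP_{z-1}(y)\le e^{-\lm(s_z/t_{z-1}-1)}\sP_z(y).
\]
Since $\sP_zK_0(z)=q^z$, it follows from \eqref{D2} that $\sP_jK_0(z)\le N^{-1-c}$.

It remains to normalize the rows. For $y\in A_i$ the row sum is $1+\alpha_i(y)d_i$, where $d_i=\sum_{z<i}x_{i,z}/\sP_i(\alpha_i)-1$. Computing the total mass of $\sP_jK_0$ in two ways gives
\[
\sum_{i=1}^k\sP_j(\alpha_i)\,d_i=\sum_{z>j}\sP_jK_0(z)\in[0,kN^{-1-c}]\qquad(1\le j\le k).
\]
This matrix has diagonal entries at least $c$ and off-diagonal row sums $o(1)$. Hence $\max_i|d_i|\le CkN^{-1-c}$. Dividing each row of $K_0$ by its sum gives the required kernel, with a smaller $c$.
\end{proof}

\subsection{The two thresholds}
Let $m^*=N\lm^*(f)$, as in \eqref{mstar}, and put
\[
m_*=N\log\frac N{N-n}.
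\]

\begin{theorem}\label{TC}
Fix $\gamma,\eps\in(0,1)$ and let $N^{1/2+\gamma}\le n\le(1-\gamma)N$. Then
\[
\Delta_1^+(n,m)\to\begin{cases}1&\text{if }m\le(1-\eps)m^*,\\0&\text{if }m\ge(1+\eps)m^*,\end{cases}
\]
and
\[
\Delta_1^-(n,m)\to\begin{cases}0&\text{if }m\le(1-\eps)m_*,\\1&\text{if }m\ge(1+\eps)m_*.\end{cases}
\]
Moreover, under the sole assumption $n/\sqrt N\to\infty$, one has $\Delta_1^+(n,m)\to1$ whenever $m=O(N)$.
\end{theorem}

\begin{proof}
The rates $q=f\pm vV^{-1/3}$ satisfy the assumption of the previous subsection, with $\gamma/2$ in place of $\gamma$. Only indices $z=O(\Lambda)$ matter in the definition of $\lm^*$, so $\lm^*(q)-\lm^*(f)\to0$. We write $\lm^*=\lm^*(q)$.

For the upper bound on $\Delta_1^+$, rename $\eps$ so that $m\ge(1+3\eps)m^*$, and take $q=f+vV^{-1/3}$. Split a Poisson count of rate $(1+2\eps)\lm^*$ into independent counts $Y$ and $Y'$, of rates $(1+\eps)\lm^*$ and $\eps\lm^*$. If $Y'\le\frac34\eps\lm^*k$, apply the kernel of Lemma \ref{L9} to $Y$. Otherwise apply the kernel of Lemma \ref{L7} to $Y$. This defines a count kernel.

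We have $\lm^*\ge c\ell$ and $k\ell\ge A\Lambda$. For $j\le k/2$, the second kernel is therefore chosen with probability at most $N^{-cA}$. For $j>k$, the first is chosen with probability at most $N^{-cA}$. For $j>k/2$, the error of the second kernel is at most $CN^{-cA}$. In these three bounds $c$ does not depend on $A$, so we can fix $A$ with $cA\ge2$. Together with Lemma \ref{L9}, this shows that the error is $o(1/N)$ uniformly in $j\ge1$. A population has at most $N$ values, and the tail probabilities in Lemma \ref{L2} tend to zero. Hence $\Delta_1^+(n,m)\to0$.

For the lower bound take $q=f-vV^{-1/3}$ and $\lm=(1-\eps/2)\lm^*$. Let $z\le\Lambda/\ell$ attain the maximum in the definition of $\lm^*$. By \eqref{tz} and \eqref{size},
\[
Nq^ze^{-\lm\kappa_z}=e^{\eps\lm^*\kappa_z/2}\ge N^c.
\]
The quantities $z$, $\lm$ and $\beta$ are $O(\Lambda^2)$. Lemmas \ref{L3} and \ref{L4} give $\Delta_1^+(n,m)\to1$.

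For the last assertion we may assume that $n\le N/2$, since $\Delta_1^+$ increases in $n$. Use the same two lemmas with $z=2$ and a constant $\lm$. Then $N\eta\ge cn^2/N\to\infty$.

The claims on $\Delta_1^-$ rest on a classical observation. Let $U$ be the number of distinct units met in $m$ draws with replacement. Its mean is $N(1-(1-1/N)^m)$ and its variance is at most its mean. So $P\{U\le n\}$ tends to one if $m\le(1-\eps)m_*$, and to zero if $m\ge(1+\eps)m_*$. In the first case the finitary statistician simulates the $m$ indices and assigns a new observation to each new index. In the second case let the population consist of $N$ distinct values, chosen uniformly from $N^2$ given ones. Let the loss be zero if the statistician names $n+1$ distinct values of the population, and one otherwise. Then $r_B(m)\to0$, whereas $r_F(n)\ge1-1/N$.
\end{proof}

\begin{remark}
When $n=N^{1/2+o(1)}$ or $n/N\to1$, we do not determine the exact threshold for $\Delta_1^+$. Theorem \ref{TA} has no such restriction.
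\end{remark}

\subsection{Examples}

\begin{example}[A fixed sampling fraction]
If $\log(N/n)=o(\log N)$ and $f\le1-\gamma$, then \eqref{tz} gives
\[
m^*\sim\frac{N\log^2N}{4\log(N/n)}.
\]
Suppose that half of the population is observed. When every value is repeated at least $C_\eps\log N$ times, the sample is worth between $(1-\eps)N$ and $(1+\eps)N$ independent observations in every problem. For arbitrary populations the sharp limits are $m_*\approx0.69N$ and $m^*\sim N\log^2N/(4\log2)$.
\end{example}

\begin{example}[A vanishing sampling fraction]
For $n=N^\alpha$ with $1/2<\alpha<1$,
\[
m^*=N\log N\,\max_{z\ge2}\frac{1-z(1-\alpha)}{\kappa_z}.
\]
If $\alpha=2/3$, only $z=2$ contributes, and $m^*\approx0.47\,N\log N$. Thus a vanishing sampling fraction does not justify the independent model in all decision problems.
\end{example}

\begin{example}[Estimation of functionals]
Let $X=[0,1]$, and let $t$ be one of the functionals estimated in \cite{Bas}: the mean, the variance, a value of the distribution function, or Gini's mean difference. Each is Lipschitz for $d_K$. Take $L(p,a)=\phi(\sqrt{n^*}(t(p)-a))$, where $\phi:\RE\to[0,1]$ is Lipschitz. For $f\le1-\gamma$, Proposition \ref{PR} places the finitary minimax risk between $\bar r_B(m_+)$ and $\bar r_B(m_-)$, up to $O(n^{-1/2}\log N)$. The same holds for any other functional which is Lipschitz for $d_K$, whether or not it is differentiable.
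\end{example}

\end{document}
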